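# Nonlinear Stochastic Gradient Descent under Heavy-tail Noise: A Short Proof of the Mean Squared Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakovetić, Bajović, Sahu, Kar, Milošević and Stamenković proved that stochastic gradient descent (SGD) with a bounded nonlinearity has mean squared error (MSE) $O(1/t^\zeta)$ on smooth, strongly convex costs under symmetric heavy-tail noise. We give a short, self-contained proof based on two inequalities. One is a drift bound, obtained by comparing the output of the nonlinearity with its output on pure noise. The other is a one-step contraction for an exponential Lyapunov function. The proof covers component-wise and joint nonlinearities, along with the companion claims on unbounded nonlinearities and almost sure convergence. For step sizes $a/(t+1)^\delta$ it yields the exact exponent $\delta$, including $\delta=1$ for large $a$. We also show by example that the original claim for unbounded component-wise nonlinearities needs two conditions that its statement leaves implicit.

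## 1 Introduction

When gradient noise has infinite variance, so may the iterates of SGD. A common remedy is to pass each noisy gradient through a nonlinearity such as sign, clipping, normalization or quantization. Reference [1] analyzes these methods in one framework. Its main result consists of Theorem 3.2, for component-wise maps, and Theorem 4.1, for joint maps. For a bounded nonlinearity, symmetric noise and step sizes $a/(t+1)^\delta$, these give MSE $O(1/t^\zeta)$ with a problem-dependent exponent $\zeta<2\delta-1$. For nonlinearities of linear growth and noise of finite variance, they give $O(1/t^\delta)$.

We prove these results by one argument, which gives $O(1/t^\delta)$ in every case. It uses only textbook inequalities for smooth strongly convex functions, Fatou's lemma and, for the almost sure claim, the convergence of nonnegative supermartingales.

Technically, the proof in [1] has two stages, and we replace both. The first stage bounds the expected progress of one step. For component-wise maps, [1] quotes a structural lemma of Polyak and Tsypkin [2]. For joint maps, it pairs each noise value with its negative, compares the two resulting scale factors, restricts to an angular region, and splits cases by the size of the noise (Lemmas 6.1 and 6.2 there). Here we subtract the output on pure noise, which has mean zero. The integrand becomes pointwise nonnegative, and each class of maps then takes a few lines.

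The second stage deals with the weak drift of a bounded map far from the solution. Reference [1] bounds the gradients along the worst possible trajectory, linearizes the drift on a growing region (Lemmas 5.2, 5.3 and 6.3 there), and quotes a three-case theorem on recursions. Here a change of Lyapunov function gives the usual SGD recursion directly, and an induction finishes the proof.

Several works are close to ours. Reference [3] uses noise symmetry to bound the drift of clipped SGD. The authors of [4] establish a drift bound equivalent to our Lemma 4.1 for densities that are positive near the origin. They assume no noise moments, and they again use the lemma of [2]. Reference [5] improves the MSE rate of [1] to $O(1/t^{1-\epsilon})$, $\epsilon\in(0,1/2)$, by way of exponential tail bounds. It also remarks that asymptotic normality and a moment generating function bound can give an asymptotic $O(1/t)$ rate. Our contribution is therefore the proof, which reaches these rates with no preliminary tail bound or limit theorem.

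The ingredients have precedents in other contexts. Exponential Lyapunov functions for processes with weak drift are classical [6]. Gadat and Panloup [7] use functions of the form $f^p e^{\varphi(f)}$ for unbiased SGD without strong convexity, and Lemma 5.1 is an elementary version of that idea. The quadratic form in Subsection 4.2 is modeled on the Hessian of the geometric median objective; see [8, Proposition 2.1]. The two closing arguments are the standard ones of Robbins and Siegmund [9] and Chung [10], and we write them out in full.

**Paper organization.** Section 2 sets up the model and Section 3 states the results. Section 4 proves the drift bound, and Section 5 derives convergence from it. Section 6 concludes. The Appendix contains two counterexamples, which the proofs do not use.

**Notation.** Vectors are in boldface, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\mathbb E_t$ for expectation conditional on the noise before iteration $t$. The positive constants $c_0,c_1,c$ do not depend on the step sizes or the initial point. The letter $K$ denotes a positive deterministic constant that may change from line to line. It may depend on the step-size sequence, but not on $t$.

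## 2 Problem Model and the Nonlinear SGD Framework

The goal is to minimize $f:\mathbb R^d\to\mathbb R$ by the iteration

$$
\mathbf x^{t+1}=\mathbf x^t-\alpha_t\boldsymbol\Psi\big(\nabla f(\mathbf x^t)+\boldsymbol\nu^t\big),\qquad t=0,1,\dots,\tag{2.1}
$$

with deterministic initial point $\mathbf x^0$ and deterministic step sizes $\alpha_t>0$.

**Assumption 1 (Cost).** The function $f$ is $\mu$-strongly convex, $\mu>0$, and $\nabla f$ is $L$-Lipschitz.

Let $\mathbf x^\star$ be the minimizer and put $F=f-f(\mathbf x^\star)$. We use the following standard consequences [11, Section 2.1]:

$$
F(\mathbf x+\mathbf y)\le F(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y\rangle+\tfrac L2\|\mathbf y\|^2,\tag{2.2}
$$

$$
2\mu F(\mathbf x)\le\|\nabla f(\mathbf x)\|^2\le2LF(\mathbf x),\qquad \tfrac\mu2\|\mathbf x-\mathbf x^\star\|^2\le F(\mathbf x).\tag{2.3}
$$

**Assumption 2 (Gradient noise).** The $\boldsymbol\nu^t$ are independent copies of a random vector $\boldsymbol\nu$ whose density satisfies $p(\mathbf u)=p(-\mathbf u)$.

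The components $\nu_i$ may be dependent. Their marginal densities are denoted by $p_i$.

**Assumption 3 (Growth).** For some constant $C$, one of the following holds:

- **(B)** $\|\boldsymbol\Psi(\mathbf w)\|\le C$ for all $\mathbf w$;
- **(U)** $\|\boldsymbol\Psi(\mathbf w)\|\le C(1+\|\mathbf w\|)$ for all $\mathbf w$, and $\mathbb E\|\boldsymbol\nu\|^2<\infty$.

The nonlinearity belongs to one of two classes.

**Assumption 4 (Component-wise nonlinearity).** We have $\boldsymbol\Psi(\mathbf w)=(\Psi(w_1),\dots,\Psi(w_d))^\top$, where $\Psi$ is odd, nondecreasing and not identically zero. With $\phi_i(s)=\mathbb E\,\Psi(s+\nu_i)$, at least one of the following holds for each $i$:

- **(a)** $p_i$ is strictly unimodal, that is, $p_i(u)$ is strictly decreasing in $|u|$;
- **(b)** with positive probability, $\Psi'(\nu_i)$ exists and is positive;
- **(c)** $\liminf_{s\downarrow0}\phi_i(s)/s>0$, as is the case when $\phi_i'(0)>0$.

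**Assumption 5 (Joint nonlinearity).** We have $d\ge2$ and $\boldsymbol\Psi(\mathbf w)=\mathbf w\,\mathcal N(\|\mathbf w\|)$, where $\psi(q):=q\,\mathcal N(q)$ is positive and nondecreasing on $(0,\infty)$. We set $\boldsymbol\Psi(\mathbf 0)=\mathbf 0$ and $\psi(0)=0$.

## 3 Main results: Component-wise and Joint Nonlinearities

**Theorem 3.1 (Almost sure convergence).** *Suppose that Assumptions 1–3 hold, together with Assumption 4 or 5. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $\mathbf x^t\to\mathbf x^\star$ almost surely.*

**Theorem 3.2 (MSE convergence).** *Suppose that Assumptions 1–3 hold, together with Assumption 4 or 5. In case (U), suppose also that*

$$
\kappa:=\inf_{\mathbf w\ne\mathbf 0}\frac{\langle\mathbf w,\boldsymbol\Psi(\mathbf w)\rangle}{\|\mathbf w\|^2}>0 .
$$

*Let $\alpha_t=a/(t+1)^\delta$ with $a>0$ and $\delta\in(0,1)$. Then*

$$
\mathbb E\big[f(\mathbf x^t)-f(\mathbf x^\star)\big]=O(1/t^\delta),\qquad \mathbb E\|\mathbf x^t-\mathbf x^\star\|^2=O(1/t^\delta).
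$$

*The same holds for $\delta=1$ when $a\ge a_0$, where $a_0$ depends only on $\mu$, $L$, $\boldsymbol\Psi$ and $p$.*

For the two classes, $\kappa$ equals $\inf_{s\neq0}|\Psi(s)|/|s|$ and $\inf_{\mathbf w\ne\mathbf 0}\|\boldsymbol\Psi(\mathbf w)\|/\|\mathbf w\|$, respectively. So $\kappa>0$ is exactly the condition imposed in [1].

**Remark (Recovering [1, Theorem 4.1]).** The hypotheses of that theorem imply Assumptions 1–3 and 5. In particular, they force $d\ge2$. Indeed, [1, Assumption 4] requires positive noise mass on $\{\mathbf u:0\le\langle\mathbf u,\mathbf x\rangle\le A\|\mathbf u\|\|\mathbf x\|\}$ for all $\mathbf x\neq\mathbf 0$ and $A\in(0,1]$, and this set is $\{0\}$ when $d=1$ and $A<1$. Theorems 3.1 and 3.2 thus give all its claims, with $\zeta=\delta$. We make no other use of the mass condition. We also do not need monotonicity of $\mathcal N$, second derivatives of $f$, or any noise moment in case (B).

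**Remark (Recovering [1, Theorem 3.2]).** There, all $\phi_i$ equal one function $\phi$, and either the density is strictly unimodal or $\Psi$ is strictly increasing.

In case (B), the claim is the rate $O(1/t^\zeta)$ for $0<\zeta<\min\{2\delta-1,\gamma\,\phi'(0)\}$, with an explicit $\gamma>0$. Such a $\zeta$ exists only if $\phi'(0)>0$, and then Assumption 4 holds. Since $2\delta-1<\delta$, Theorem 3.2 implies the claim.

In case (U), the claim is the rate $O(1/t^\delta)$. The unimodal alternative is condition (a). For strictly increasing $\Psi$, reference [1] treats $\phi'(0)>0$ as automatic (Lemma 5.1 there). Condition (c) covers every instance where this is true, and condition (b) leaves nothing to check when $\Psi'>0$ almost everywhere. Under strict monotonicity alone the claim is false; see Appendix A. Likewise, the requirement that $a$ be large when $\delta=1$ appears in [1, Theorem 4.1] but not in [1, Theorem 3.2], where it is also necessary; see Appendix B.

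**Example 3.1.** The exponent $\delta$ cannot be improved. Take the sign nonlinearity and $p_i(u)=\frac{\beta-1}{2}(1+|u|)^{-\beta}$ with $\beta>1$. Then $|\phi_i(s)|\le(\beta-1)|s|$, and the output of $\boldsymbol\Psi$ almost surely has squared norm $d$. Expanding the square in (2.1) shows that the MSE $r_t$ satisfies

$$
r_{t+1}\ge(1-K\alpha_t)r_t+d\alpha_t^2,\qquad K=2(\beta-1)L.
$$

Once $K\alpha_t\le1$, we have $r_{t+1}>0$, and for $0<b\le d/K$ the bound $r_t\ge b\alpha_t$ implies $r_{t+1}\ge b\alpha_t\ge b\alpha_{t+1}$. Hence $r_t=\Omega(1/t^\delta)$.

## 4 Intermediate results and proofs: The drift bound

Define the drift $m(\mathbf g)=\mathbb E\langle\mathbf g,\boldsymbol\Psi(\mathbf g+\boldsymbol\nu)\rangle$, which is finite by Assumption 3.

**Lemma 4.1.** *Under Assumptions 2 and 3, together with Assumption 4 or 5, there is $c_0>0$ such that*

$$
m(\mathbf g)\ge c_0\frac{\|\mathbf g\|^2}{1+\|\mathbf g\|}\qquad\text{for all }\mathbf g\in\mathbb R^d .
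$$

Since $\boldsymbol\Psi$ is odd and $\boldsymbol\nu$ is symmetric, $\mathbb E\,\boldsymbol\Psi(\boldsymbol\nu)=\mathbf 0$. Both cases of the proof start from the resulting identity

$$
\mathbb E\,\boldsymbol\Psi(\mathbf g+\boldsymbol\nu)=\mathbb E\big[\boldsymbol\Psi(\boldsymbol\nu+\mathbf g)-\boldsymbol\Psi(\boldsymbol\nu)\big].\tag{4.1}
$$

### 4.1 Proof of Lemma 4.1: Component-wise nonlinearities

By (4.1), $\phi_i(s)=\int[\Psi(u+s)-\Psi(u)]\,p_i(u)\,du$, and the integrand is nonnegative for $s>0$. Dividing by $s$ and applying Fatou's lemma shows that (b) implies (c).

Under (a), $p_i$ is positive everywhere. Choose $R>0$ with $\Psi(R)>0$. For $0<s\le1$, we restrict the integral to $[-R-s,R]$ and use that $\Psi$ is odd:

$$
\begin{aligned}
\phi_i(s)&\ge p_i(R+1)\int_{-R-s}^{R}[\Psi(u+s)-\Psi(u)]\,du\\
&=2p_i(R+1)\int_R^{R+s}\Psi(u)\,du\;\ge\;2p_i(R+1)\Psi(R)\,s .
\end{aligned}
$$

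So (c) holds in every case. Thus $(1+s)\phi_i(s)/s$ is bounded away from zero on some interval $(0,\xi]$. For $s\ge\xi$ it is at least $\phi_i(\xi)>0$, because $\phi_i$ is nondecreasing. As $\phi_i$ is odd, there is $c_0>0$ with $s\phi_i(s)\ge c_0s^2/(1+|s|)$ for all $s$ and $i$. The lemma follows from $m(\mathbf g)=\sum_ig_i\phi_i(g_i)$ and $|g_i|\le\|\mathbf g\|$. $\square$

### 4.2 Proof of Lemma 4.1: Joint nonlinearities

Fix $\mathbf u\ne\mathbf 0$, and put $\mathbf n=\mathbf u/\|\mathbf u\|$ and $\mathbf w=\mathbf u+\mathbf g$. The Cauchy–Schwarz inequality and then the monotonicity of $\psi$ give

$$
\langle\mathbf w-\mathbf u,\boldsymbol\Psi(\mathbf w)\rangle\ge\psi(\|\mathbf w\|)\big(\|\mathbf w\|-\|\mathbf u\|\big)\ge\psi(\|\mathbf u\|)\big(\|\mathbf w\|-\|\mathbf u\|\big).
$$

Subtracting $\langle\mathbf w-\mathbf u,\boldsymbol\Psi(\mathbf u)\rangle=\psi(\|\mathbf u\|)\big(\langle\mathbf n,\mathbf w\rangle-\|\mathbf u\|\big)$, we get

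$$
\langle\mathbf g,\boldsymbol\Psi(\mathbf w)-\boldsymbol\Psi(\mathbf u)\rangle
\ge\psi(\|\mathbf u\|)\big(\|\mathbf w\|-\langle\mathbf n,\mathbf w\rangle\big)
\ge\psi(\|\mathbf u\|)\,\frac{\|\mathbf w\|^2-\langle\mathbf n,\mathbf w\rangle^2}{2(1+\|\mathbf u\|)(1+\|\mathbf g\|)} .
$$

The last step uses $\|\mathbf w\|+\langle\mathbf n,\mathbf w\rangle\le2\|\mathbf w\|\le2(1+\|\mathbf u\|)(1+\|\mathbf g\|)$. The numerator equals $\|\mathbf g\|^2-\langle\mathbf n,\mathbf g\rangle^2$, because $\mathbf w$ and $\mathbf g$ have the same component orthogonal to $\mathbf n$. Setting $\mathbf u=\boldsymbol\nu$ and using (4.1),

$$
m(\mathbf g)\ge\frac{Q(\mathbf g)}{1+\|\mathbf g\|},\qquad
Q(\mathbf g):=\mathbb E\left[\frac{\psi(\|\boldsymbol\nu\|)}{2(1+\|\boldsymbol\nu\|)}\left(\|\mathbf g\|^2-\frac{\langle\boldsymbol\nu,\mathbf g\rangle^2}{\|\boldsymbol\nu\|^2}\right)\right].
$$

The quadratic form $Q$ is finite by Assumption 3. For $\mathbf g\ne\mathbf 0$, its integrand is positive unless $\boldsymbol\nu$ lies on the line $\mathbb R\mathbf g$. That event has probability zero, since $\boldsymbol\nu$ has a density and $d\ge2$. So $Q$ is positive definite, and we take $c_0$ to be its smallest eigenvalue. $\square$

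## 5 Intermediate results and proofs: Convergence

From here on the two classes are treated together. Write

$$
F_t=F(\mathbf x^t),\qquad h_t=\sqrt{1+F_t},\qquad\mathbf g^t=\nabla f(\mathbf x^t),\qquad\boldsymbol\Psi^t=\boldsymbol\Psi(\mathbf g^t+\boldsymbol\nu^t).
$$

By (2.2),

$$
F_{t+1}-F_t\le\Delta_t:=-\alpha_t\langle\mathbf g^t,\boldsymbol\Psi^t\rangle+\tfrac L2\alpha_t^2\|\boldsymbol\Psi^t\|^2 .\tag{5.1}
$$

By (2.3), $\|\mathbf g^t\|^2\ge2\mu F_t$ and $\|\mathbf g^t\|\le\sqrt{2L}\,h_t$. Hence Lemma 4.1 gives

$$
\mathbb E_t\langle\mathbf g^t,\boldsymbol\Psi^t\rangle=m(\mathbf g^t)\ge c_1\frac{F_t}{h_t},\qquad c_1=\frac{2\mu c_0}{1+\sqrt{2L}} .\tag{5.2}
$$

Assumption 3 and (2.3) give $\mathbb E_t\|\boldsymbol\Psi^t\|^2\le K(1+F_t)$, and so

$$
\mathbb E_tF_{t+1}\le F_t-\alpha_tm(\mathbf g^t)+K\alpha_t^2(1+F_t).\tag{5.3}
$$

### 5.1 Asymptotic analysis: Proof of Theorem 3.1

With $K$ as in (5.3), the products $P_t=\prod_{k\ge t}(1+K\alpha_k^2)$ are finite and decrease to $1$. By (5.2) and (5.3),

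$$
P_t(1+F_t)+c_1\sum_{k<t}\alpha_k\frac{F_k}{h_k}
$$

is a nonnegative supermartingale, so it has a finite limit almost surely. On that event the nondecreasing sum converges, and therefore so does $F_t$. A positive limit of $F_t$ would make the sum diverge, since $\sum\alpha_k=\infty$. Thus $F_t\to0$, and $\mathbf x^t\to\mathbf x^\star$ by (2.3). $\square$

### 5.2 MSE analysis: Proof of Theorem 3.2

Far from the solution, a bounded nonlinearity lowers $h_t$ on average by an amount of order $\alpha_t$. Exponentiating turns this additive decrease into a contraction.

**Lemma 5.1.** *In the setting of Theorem 3.2, with any $a>0$ and $\delta\in(0,1]$, let $V_t=e^{h_t-1}-1$ in case (B) and $V_t=F_t$ in case (U). Then $F_t\le2V_t$, and for some $c>0$ depending only on $\mu$, $L$, $\boldsymbol\Psi$ and $p$,*

$$
\mathbb E_tV_{t+1}\le(1-c\alpha_t)V_t+K\alpha_t^2(1+V_t).\tag{5.4}
$$

*Proof. Case (B).* Since $1\le h_t\le1+F_t$, we have $V_t\ge(h_t-1)+\frac12(h_t-1)^2=F_t/2$ and

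$$
\frac{V_t}{1+V_t}=1-e^{1-h_t}\le\min\{1,F_t\}\le\frac{2F_t}{h_t^2}.\tag{5.5}
$$

Put $z_t=\Delta_t/(2h_t)$. Concavity of the square root and (5.1) give $h_{t+1}\le h_t+z_t$. Since $\|\boldsymbol\Psi^t\|\le C$ and $\|\mathbf g^t\|\le\sqrt{2L}\,h_t$, we have $|z_t|\le K\alpha_t\le Ka$. By Taylor's formula,

$$
1+V_{t+1}\le(1+V_t)\,e^{z_t}\le(1+V_t)(1+z_t+K\alpha_t^2).
$$

By (5.2) and (5.5),

$$
\mathbb E_tz_t\le-\frac{c_1\alpha_t}{2}\,\frac{F_t}{h_t^2}+K\alpha_t^2\le-\frac{c_1\alpha_t}{4}\,\frac{V_t}{1+V_t}+K\alpha_t^2 .
$$

The last two displays give (5.4) with $c=c_1/4$.

*Case (U).* Writing $\mathbf g=(\mathbf g+\boldsymbol\nu)-\boldsymbol\nu$ in the definition of $m$, and using $\mathbb E\boldsymbol\nu=\mathbf 0$,

$$
m(\mathbf g)\ge\kappa\,\mathbb E\|\mathbf g+\boldsymbol\nu\|^2-C\,\mathbb E\big[\|\boldsymbol\nu\|(1+\|\mathbf g\|+\|\boldsymbol\nu\|)\big]\ge\kappa\|\mathbf g\|^2-C'(1+\|\mathbf g\|),
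$$

where $C'$ depends only on $C$ and $p$. Hence $m(\mathbf g)\ge\frac\kappa2\|\mathbf g\|^2$ outside a ball of some radius $\rho$ about the origin. Inside that ball, Lemma 4.1 gives $m(\mathbf g)\ge\frac{c_0}{1+\rho}\|\mathbf g\|^2$. By (2.3), $m(\mathbf g^t)\ge cF_t$ with $c=2\mu\min\{\frac\kappa2,\frac{c_0}{1+\rho}\}$, and (5.3) gives (5.4). $\square$

*Proof of Theorem 3.2.* By (5.4), every $v_t=\mathbb EV_t$ is finite. Fix $c$ and $K$ as in (5.4), and choose $t_0$ so that for all $t\ge t_0$,

$$
c\alpha_t\le1,\qquad K\alpha_t\le\frac c3,\qquad\frac1{t+1}\le\frac{c\alpha_t}3 .
$$

This is possible if $\delta<1$, and also if $\delta=1$ and $a\ge a_0:=3/c$. Let $M=\max\{3K/c,\;v_{t_0}/\alpha_{t_0}\}$. If $t\ge t_0$ and $v_t\le M\alpha_t$, then

$$
v_{t+1}\le\Big(1-\frac{2c\alpha_t}3\Big)M\alpha_t+K\alpha_t^2
\le M\alpha_t\Big(1-\frac{c\alpha_t}3\Big)
\le M\alpha_t\,\frac t{t+1}\le M\alpha_{t+1},
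$$

where the last step uses $\alpha_{t+1}/\alpha_t\ge(t+1)/(t+2)$. By induction, $v_t\le M\alpha_t$ for all $t\ge t_0$. Finally, (2.3) and $F_t\le2V_t$ give

$$
\tfrac\mu2\,\mathbb E\|\mathbf x^t-\mathbf x^\star\|^2\le\mathbb EF_t\le2M\alpha_t,\qquad t\ge t_0.\qquad\square
$$

## 6 Conclusion

The MSE guarantees of [1] follow from a drift bound based on monotonicity and a single Lyapunov inequality. The same argument gives the exact exponent $\delta$ for both classes of nonlinearities. As in [1], the result concerns the order in $t$. We have not optimized the constant, and in case (B) the one obtained here can be exponential in the initial distance to the solution. The asymptotic normality theorem of [1] is a separate result and is not treated here.

## Appendix

### A. Strict monotonicity of $\Psi$ alone does not give the rate

Let $d=1$, $f(x)=x^2/2$ and $\alpha_t=(t+1)^{-3/4}$. Let $S\subset[-2,-1]\cup[1,2]$ be a symmetric, compact, nowhere dense set of positive measure. Take $\nu$ uniform on $S$ and

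$$
\Psi(w)=\int_0^w\min\{1,\operatorname{dist}(v,S)\}\,dv .
$$

This function is odd, continuously differentiable and strictly increasing, so it shares a growth point with the distribution function of $\nu$. Also $|\Psi(w)|\le|w|$. The ratio $\Psi(w)/w$ is continuous and positive and tends to $1$ at zero and at infinity, so its infimum is positive. All stated hypotheses of the unbounded case of [1, Theorem 3.2] therefore hold.

The derivative $\Psi'$ is $1$-Lipschitz and vanishes on $S$. Hence $|\Psi(u+x)-\Psi(u)|\le x^2$ for $u\in S$, and in particular $\phi'(0)=0$. Put $Y_t=\sum_{k=t}^{2t-1}\alpha_k\Psi(\nu^k)$. Summing (2.1) gives

$$
|Y_t|\le|x^t|+|x^{2t}|+\sum_{k=t}^{2t-1}\alpha_k(x^k)^2 .
$$

If the MSE were $O(t^{-3/4})$, this would give $\mathbb E|Y_t|=O(t^{-3/8})$. However, the $\Psi(\nu^k)$ are independent, identically distributed, centered, bounded and nonzero. So $\mathbb EY_t^2=\Theta(t^{-1/2})$ and $\mathbb EY_t^4=O(t^{-1})$, and Hölder's inequality gives

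$$
\mathbb E|Y_t|\ge\frac{(\mathbb EY_t^2)^{3/2}}{(\mathbb EY_t^4)^{1/2}}=\Omega(t^{-1/4}),
$$

a contradiction.

### B. The case $\delta=1$ requires a large step-size constant

Let $d=1$, $f(x)=x^2/2$, $\Psi(w)=w$ and $x^0=1$, with standard Gaussian noise. For $\alpha_t=a/(t+1)$ with $0<a<1/2$, we have $\mathbb Ex^t=\prod_{k=1}^t(1-a/k)=\Theta(t^{-a})$. The MSE is thus $\Omega(t^{-2a})$, which is not $O(1/t)$.

## References

[1] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević and D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. arXiv:2204.02593. Statements and numbering refer to the April 2022 version.

[2] B. T. Polyak and Ya. Z. Tsypkin. Adaptive estimation algorithms: Convergence, optimality, stability. *Automation and Remote Control*, 40, 1979.

[3] X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. arXiv:2006.15429, 2020.

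[4] A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajović, D. Jakovetić and S. Kar. Nonlinear stochastic gradient descent and heavy-tailed noise: A unified framework and high-probability guarantees. arXiv:2410.13954, 2024.

[5] A. Armacki, S. Yu, D. Bajović, D. Jakovetić and S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. arXiv:2410.15637, 2024.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[7] S. Gadat and F. Panloup. Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity. arXiv:1709.03342, 2017.

[8] H. Cardot, P. Cénac and P.-A. Zitt. Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. arXiv:1101.4316, 2011.

[9] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

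[10] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
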